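\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\vect}{vec}
\newtheorem{defi}{Definition}[section]
\newtheorem{lemma}[defi]{Lemma}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{theorem}[defi]{Theorem}
\newtheorem{kor}[defi]{Corollary}
\newtheorem{rem}[defi]{Remark}

\begin{document}

\title{Vector-valued Langevin Equations with Unknown Noise:\\ Independent Components Determine the Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Any process solves the Langevin equation $dU_t=b(U_t)dt+dG_t$ with any drift $b$, if the noise $G$ may be chosen freely. For this reason, drift estimation usually starts from a model for the temporal structure of $G$. We show that in dimension two or higher no such model is needed. If the components of $G$ are independent and have full support, then the law of $U$ determines, up to an additive constant, the entire nonlinear drift of every coordinate that is influenced by another one. We describe the remaining ambiguity exactly. The laws of the components are otherwise arbitrary: we assume no moments, no Gaussian, Markov or semimartingale structure, and no continuity of paths. Feedback between the coordinates is allowed. For contractive drifts, we construct a nonparametric estimator that is strongly consistent from one stationary trajectory. For linear drifts and Gaussian noise with unknown spectra, an estimator based on off-diagonal Riccati equations is asymptotically normal at rate $\sqrt T$. This covers fractional Brownian motions with arbitrary unknown Hurst indices.
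\end{abstract}

\section{Introduction}
This article concerns the recovery of the drift $b:\R^n\to\R^n$ in the Langevin equation
\begin{equation}\label{langevin}
dU_t=b(U_t)\,dt+dG_t,
\end{equation}
when the solution $U$ is observed and the law of the noise $G$ is unknown.

If $G$ is a Brownian motion, then $b(U_t)$ is the conditional mean velocity of $U$. If $G$ has memory, this is no longer true, since a restoring force can be imitated by correlations in the noise. For linear drifts $b(x)=-\Theta x$, the extent of the ambiguity was established by Viitasaari \cite{V16} in dimension one, and by Voutilainen, Viitasaari, Ilmonen, Torres and Tudor \cite{VVITT} in general. Essentially every stationary process solves \eqref{langevin} for \emph{every} positive definite $\Theta$, with a suitable stationary increment noise. Thus the drift has no meaning until something is assumed about $G$.

The usual assumptions concern the behaviour of the noise in time. Fractional Brownian noise is treated in \cite{KL,HN} for linear drifts and in \cite{PTV} for nonlinear ones, and general Gaussian noise with known covariance is treated in \cite{SV}. The recent method of \cite{DRLW} recovers a nonlinear drift under Ornstein-Uhlenbeck forcing with an unknown correlation time. The Riccati estimator of \cite{VVITT} needs less, but it still requires the matrix $\mathrm{cov}(G_t)$ to be known at a suitable $t$.

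In the vector-valued setting one can make an assumption of a different kind, namely that each coordinate has its own source of noise. The Gaussian examples of \cite{VVITT} all have independent components, but there the independence is not used to identify $\Theta$. That it can identify a system is known in linear systems theory. The closest result we are aware of is due to Hayden, Yuan and Gon\c{c}alves \cite{HYG}. They prove that a finite-dimensional, minimum phase linear network with separate white noise inputs is determined by its output spectral density (see \cite{WVD} for discrete time). Their proof uses spectral factorisation and state space realisations. For nonlinear systems, \cite{PJS} identifies the graph of a time series model with noise that is independent in time, and \cite{HS} identifies the effects of interventions for L\'evy driven equations. Graphical Markov properties and a do-calculus for systems with independent noise processes are developed in \cite{BM}. Nonlinear independent component analysis for processes \cite{SO} deals with instantaneous mixtures, under conditions on the temporal structure of the sources. To our knowledge, no earlier result determines the drift of \eqref{langevin} when the laws of the noise components are arbitrary.

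Our aim is to prove such a result. We show that a process with full support has at most one representation \eqref{langevin} with independent noise components, apart from two unavoidable changes. A constant may be moved from the drift to the noise, and so may the drift of a coordinate that evolves autonomously. In particular, once a coordinate is influenced by another one, even in a small region of the state space, its \emph{own} restoring force is determined everywhere. The ambiguity found in \cite{V16,VVITT} then disappears. We use this to construct estimators that take no information on the noise laws as input.

The main difficulty is that a general noise has no likelihood and no innovation process. We create a likelihood by adding a small Brownian motion. On a time interval of length $h$, the resulting error in squared Hellinger distance is of order $h^2$, however small the added Brownian motion is. These errors vanish when summed over a fine partition. This shows that two representations with independent noise react in the same way to every feedback control, and a comparison of their linear responses identifies the drift.

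Section \ref{sec:main} contains the results. The role of the assumptions is discussed in Subsection \ref{subsec:assumptions}, and Gaussian noise is considered in Subsection \ref{subsec:gaussian}. The proofs are collected in Section \ref{sec:proofs}.

\section{Langevin equations with independent noise components}\label{sec:main}
Throughout, $n\ge2$ and all processes have c\`adl\`ag paths. We write $x^{(j)}$ for the $j$th component of a vector $x$, $x^{(-j)}$ for the vector of the other components, and $\Vert\cdot\Vert$ for the Euclidean norm of a vector or a matrix. The class $\mathcal B$ consists of the continuously differentiable maps $b:\R^n\to\R^n$ such that, for some $L\ge0$,
\begin{equation}\label{onesided}
\langle b(x)-b(y),x-y\rangle\le L\Vert x-y\Vert^2,\qquad x,y\in\R^n.
\end{equation}
It contains all $C^1$ drifts with bounded derivative, and also, for example, linearly coupled double-well systems. Given a process $U$ and a drift $b$, the only noise with $G_0=0$ for which \eqref{langevin} holds is the \emph{residual}
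$$
G^b_t=U_t-U_0-\int_0^tb(U_s)\,ds .
$$
Hence identifiability is the question of which drifts give a residual with independent components. Independence always refers to the entire component processes.

\begin{defi}
The coordinate $j$ is \emph{driven} under $b$ if $\partial_kb^{(j)}\not\equiv0$ for some $k\ne j$. We write $b\sim\tilde b$ if, for every $j$, either $b^{(j)}-\tilde b^{(j)}$ is constant or $j$ is driven under neither $b$ nor $\tilde b$.
\end{defi}

\begin{defi}
A process $(U_t)_{t\in[0,\tau]}$ with deterministic $U_0$ has \emph{full support} if
$\p(\sup_{t\le\tau}\Vert U_t-f(t)\Vert<\eps)>0$
for every $\eps>0$ and every continuous $f$ with $f(0)=U_0$.
\end{defi}

For $b\in\mathcal B$, the process $U$ has full support if and only if $G^b$ does (Lemma \ref{lemma:ode}). The following is our main result. The horizon $\tau>0$ can be arbitrarily short.

\begin{theorem}\label{main}
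Let $(U_t)_{t\in[0,\tau]}$ have full support, and let $b,\tilde b\in\mathcal B$.
\begin{itemize}
\item[(1)] Fix $j$, and suppose that $G^{(j)}$ is independent of $G^{(-j)}$ both for $G=G^b$ and for $G=G^{\tilde b}$. Then $b^{(j)}-\tilde b^{(j)}$ depends only on $x^{(j)}$. If $j$ is driven under $b$, then $b^{(j)}-\tilde b^{(j)}$ is constant.
\item[(2)] Suppose that $G^b$ has independent components. Then $G^{\tilde b}$ has independent components if and only if $b\sim\tilde b$.
\end{itemize}
\end{theorem}

\begin{rem}
With independent noise components, the law of $U$ thus determines all the interactions $\partial_kb^{(j)}$, $k\neq j$, and hence the directed graph of the system. If every coordinate is driven and we normalise $b(0)=0$, it determines both $b$ and the law of $G$. By item (1), the $j$th equation is identified even if the other noise components depend on each other.
\end{rem}

The first step of the proof is a rigidity property that needs no support condition.

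\begin{theorem}\label{cross}
Let $(U_t)_{t\in[0,\tau]}$ be any process with deterministic $U_0$, and let $b,\tilde b$ be locally Lipschitz. Split the coordinates into two groups, and write accordingly $G^b=(X^1,X^2)$ and $G^{\tilde b}=(Y^1,Y^2)$. If $X^1$ is independent of $X^2$, and $Y^1$ is independent of $Y^2$, then $Y^1$ is independent of $X^2$.
\end{theorem}

We next consider strictly stationary processes $(U_t)_{t\in\R}$. Every residual $(G^b_t)_{t\in\R}$ then has stationary increments. Let $\mathcal F_0=\sigma(U_t,\,t\le0)$. We say that $U$ has \emph{conditional full support} if, almost surely, $(U_t)_{t\in[0,1]}$ has full support under the conditional law given $\mathcal F_0$ (cf. \cite{GRS}). A drift $b$ is \emph{non-anticipating} for $U$ if $\mathcal F_0$ and $(G^b_t)_{t\ge0}$ are conditionally independent given $(G^b_t)_{t\le0}$. This is the customary requirement for stationary solutions of equations whose noise has memory, see \cite{Hairer}. Finally, $\mathcal B_c$ denotes the class of \emph{contractive} drifts, that is, those $b\in\mathcal B$ for which
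\begin{equation}\label{contractive}
\langle S(b(x)-b(y)),x-y\rangle\le-\Vert x-y\Vert^2,\qquad x,y\in\R^n,
\end{equation}
with some symmetric positive definite $S$. If the eigenvalues of $\Theta$ have positive real parts, then $b(x)=-\Theta x$ is contractive, as one sees by solving $S\Theta+\Theta^\top S=2I$.

\begin{kor}\label{stationary}
Let $U$ be stationary with conditional full support. If $b,\tilde b\in\mathcal B$ are non-anticipating and both $G^b$ and $G^{\tilde b}$ have independent components, then $b\sim\tilde b$. Moreover, every $b\in\mathcal B_c$ is non-anticipating.
\end{kor}

This suggests estimating $b$ by making the residual as close to independent as possible. We measure dependence with characteristic functions, as is done in independent component analysis \cite{EK}. Consider the functionals $f\mapsto\sum_la_lf(t_l)$, where the sum is finite and the numbers $a_l$ and $t_l\ge0$ are rational. Let $(\zeta_{m,1},\dots,\zeta_{m,n})$, $m\ge1$, list all $n$-tuples of them, and let $\ell_m$ be the largest time occurring in the $m$th tuple. For a candidate drift $c$, set
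$$
e_{m,j}(c,t)=\exp\Big(i\zeta_{m,j}\big((G^c_{t+\cdot}-G^c_t)^{(j)}\big)\Big)
$$
and
$$
\hat\Gamma_T(c)=\sum_{m:\,\ell_m\le T/2}2^{-m}\left|\frac2T\int_0^{T/2}\prod_{j=1}^ne_{m,j}(c,t)\,dt-\prod_{j=1}^n\frac2T\int_0^{T/2}e_{m,j}(c,t)\,dt\right| .
$$
This quantity depends only on the observations on $[0,T]$, and it is continuous in $c$ for locally uniform convergence.

\begin{defi}
Let $\mathcal K\subset\mathcal B_c$ be compact for locally uniform convergence. The estimator $\hat b_T$ is any minimiser of $\hat\Gamma_T$ over $\mathcal K$.
\end{defi}

\begin{theorem}\label{consistency}
Let $U$ be stationary and ergodic with conditional full support. Suppose that $G^b$ has independent components for some $b\in\mathcal K$. Then, almost surely, every accumulation point $c$ of $\hat b_T$ as $T\to\infty$ satisfies $c\sim b$. In particular, if every coordinate is driven under $b$ and all elements of $\mathcal K$ vanish at the origin, then $\hat b_T\to b$ locally uniformly, almost surely.
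\end{theorem}

\begin{rem}
The class $\mathcal K$ need not be parametric. One can take all $c$ with $c(0)=0$ that satisfy \eqref{contractive} with a given $S$, and whose derivative is bounded and Lipschitz with given constants. The normalisation $c(0)=0$ is harmless, because the noise need not be centred. We do not obtain a rate of convergence in this generality.
\end{rem}

\subsection{On the assumptions}\label{subsec:assumptions}
Some richness of the noise is necessary. If $U^{(1)}$ is a Brownian motion and $U^{(2)}_t=t$, then both $b=0$ and $\tilde b(x)=(x^{(2)},0)$ give residuals with independent components. For a noise with independent components, full support can be checked one component at a time. It holds for fractional Brownian motions and, more generally, for Brownian moving averages \cite{Cherny}. It holds for symmetric stable L\'evy processes, whose small jumps contribute little with positive probability while the remaining jumps follow any prescribed continuous path. It is preserved when an arbitrary independent continuous process starting at zero is added. It also holds for $\sum_{k\ge1}N_kt^k/k!$ with independent standard normal $N_k$. Thus Theorem \ref{main} applies even to noise whose entire future is determined by its first instants.

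Non-anticipation cannot be dropped from Corollary \ref{stationary}, since it fixes the direction of time. Let $\Theta$ be symmetric, positive definite and not diagonal, and let $U$ be the stationary solution with $b(x)=-\Theta x$ and standard Brownian noise. The residual for $\tilde b(x)=\Theta x$ is obtained from this noise by the filter $(i\omega-\Theta)(i\omega+\Theta)^{-1}$. The filter is unitary, so this residual is again a standard Brownian motion.

\subsection{Application to Gaussian processes}\label{subsec:gaussian}
Let the components of $G$ be continuous Brownian moving averages
\begin{equation}\label{MA}
G^{(j)}_t=\int_\R\big(g_j(t-s)-g_j(-s)\big)\,dW^{(j)}_s .
\end{equation}
Here the $W^{(j)}$ are independent Brownian motions, the integrands are square integrable, and each $g_j$ vanishes on $(-\infty,0)$ but not almost everywhere. Then $(G_t)_{t\in[0,1]}$ has full support conditionally on $(G_t)_{t\le0}$. This is shown in the proof of \cite[Theorem 1.1]{Cherny}, where one conditions on the entire past of the driving Brownian motion. Consequently, every stationary solution with a non-anticipating drift in $\mathcal B$ has conditional full support.

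For the linear model $b(x)=-\Theta x$ of \cite{VVITT}, second moments suffice and the parametric rate is attained. We assume that the components have spectral densities $f_j$, in the sense that $\e(G_t^{(j)})^2=\int_\R|e^{i\omega t}-1|^2\omega^{-2}f_j(\omega)d\omega$, and that
\begin{equation}\label{spectral}
0<f_j(\omega)\le C(\omega^2+\omega^{-2})\quad\text{for almost every }\omega .
\end{equation}
We remove long memory by taking second differences, a standard device \cite{IL}. Define the $2n$-dimensional process
$$
Z_t=\begin{bmatrix}U_{t+2}-2U_{t+1}+U_t\\[2pt] \int_{t+1}^{t+2}U_r\,dr-\int_t^{t+1}U_r\,dr\end{bmatrix},
\qquad\text{and set}\quad
\hat\gamma_T(s)=\frac1T\int_0^{(T-2-s)^+}Z_{t+s}Z_t^\top dt .
$$
For an $n\times n$ matrix $A$, the vector $[\,I\ \ A\,]Z_t$ is the second difference of the residual for the drift $-Ax$. Let $\off$ replace the diagonal of a matrix by zeros, and let $\hat\Theta_T$ be a measurable minimiser of
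\begin{equation}\label{contrast}
\int_0^\infty\big\Vert\off\big([\,I\ \ A\,]\,\hat\gamma_T(s)\,[\,I\ \ A\,]^\top\big)\big\Vert^2e^{-s}ds
\end{equation}
over a compact set $\mathcal M$ of matrices whose eigenvalues have positive real parts. The matrix in \eqref{contrast} is a Riccati expression in $A$ of the kind introduced in \cite{VVITT}. We discard its diagonal, where the unknown noise covariances enter, and use all lags in return.

\begin{theorem}\label{clt}
Assume \eqref{MA} and \eqref{spectral}. Let $\Theta$ be an interior point of $\mathcal M$, not necessarily symmetric, with a non-zero off-diagonal entry in every row. If $U$ is the stationary solution of $dU_t=-\Theta U_tdt+dG_t$, then $\sqrt T\vect(\hat\Theta_T-\Theta)$ converges in law to a centred Gaussian vector.
\end{theorem}

\begin{rem}
For fractional Brownian motions, $f_j(\omega)=c_j|\omega|^{1-2H_j}$. Hence Theorem \ref{clt} covers all $H_j\in(0,1)$, with both $H_j$ and $c_j$ unknown. The corresponding central limit theorem in \cite{VVITT} assumes a symmetric $\Theta$, a known $\mathrm{cov}(G_t)$, and $H_j<3/4$. The limiting covariance can be read from \eqref{covlimit} and \eqref{expansion}. We make no claim of efficiency.
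\end{rem}

\section{Proofs}\label{sec:proofs}
Subsection \ref{subsec:prelim} collects standard facts. Theorem \ref{cross} is proved in Subsection \ref{subsec:cross} and Theorem \ref{main} in Subsection \ref{subsec:proofmain}. The last two subsections deal with the stationary case and the estimators.

\subsection{Preliminaries}\label{subsec:prelim}
\begin{lemma}\label{lemma:ode}
Let $c:[0,\tau]\times\R^d\to\R^d$ be Borel and bounded on bounded sets. Suppose that $c(t,\cdot)$ is locally Lipschitz and satisfies \eqref{onesided}, both uniformly in $t$. Then, for every $x$ and every c\`adl\`ag $g$ with $g_0=0$, the equation
$$
u_t=x+\int_0^tc(s,u_s)\,ds+g_t
$$
has a unique solution. The restriction $u|_{[0,t]}$ is a Borel function of $g|_{[0,t]}$, and both $g\mapsto u$ and its inverse are continuous in the uniform norm. In particular, both maps preserve full support. Uniqueness holds without \eqref{onesided}.
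\end{lemma}
\begin{proof}
The function $z=u-g$ satisfies $\frac d{dt}\Vert z_t\Vert^2\le2L\Vert z_t\Vert^2+2\Vert z_t\Vert\Vert c(t,g_t)\Vert$. This bounds $u$ a priori, uniformly over bounded sets of paths $g$. We may therefore take $c$ globally Lipschitz, and the claims follow from Picard iteration and Gronwall's inequality. Two given solutions are bounded in any case, so the local Lipschitz property is enough for uniqueness.
\end{proof}

By the Lusin-Souslin theorem, an injective Borel map between standard Borel spaces generates the whole Borel $\sigma$-field of its domain. Hence, if $U_0$ is deterministic and $b$ is locally Lipschitz, then $U$ and $G^b$ generate the same filtration.

Let $d(P,Q)=(\int(\sqrt{dP}-\sqrt{dQ})^2)^{1/2}$ be the Hellinger distance, and let $\law(A)$ denote the law of $A$. We recall that $d^2$ is jointly convex, is at most $2$, and is at most the Kullback-Leibler divergence. Moreover, $d$ does not increase when the same Markov kernel is applied to both measures, and $d(\law(A),\law(A'))^2\le2\p(A\ne A')$. We measure dependence by
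$$
\dep(A,B)=d\big(\law(A,B),\law(A)\otimes\law(B)\big).
$$
The distance $d$ is jointly lower semicontinuous for weak convergence on Polish spaces, and so $\dep$ is lower semicontinuous for convergence in law. Changing first the joint law and then one marginal at a time gives
\begin{equation}\label{depstable}
|\dep(A,B)-\dep(A',B')|\le3\,d\big(\law(A,B),\law(A',B')\big).
\end{equation}
Finally, the Cauchy-Schwarz inequality gives $|\int\phi\,d(P-Q)|\le d(P,Q)(\Vert\phi\Vert_{L^2(P)}+\Vert\phi\Vert_{L^2(Q)})$, whence
\begin{equation}\label{depcov}
|\mathrm{cov}(f(A),g(B))|\le2\dep(A,B)\,\big(\e f(A)^2\big)^{1/2}\sup|g| .
\end{equation}

\subsection{Proof of Theorem \ref{cross}}\label{subsec:cross}
We start with a quantitative version of the theorem for random vectors with densities.

\begin{lemma}\label{lemma:finite}
Let $\Phi^1,\tilde\Phi^1:\R^{d_1+d_2}\to\R^{d_1}$ and $\Phi^2,\tilde\Phi^2:\R^{d_1+d_2}\to\R^{d_2}$. Suppose that the four maps $(\Phi^1,\Phi^2)$, $(\tilde\Phi^1,\Phi^2)$, $(\Phi^1,\tilde\Phi^2)$ and $(\tilde\Phi^1,\tilde\Phi^2)$ are Borel bijections preserving Lebesgue measure. If $\Phi^1(V)$ and $\Phi^2(V)$ are independent and have positive densities, then
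$$
\dep\big(\tilde\Phi^1(V),\Phi^2(V)\big)\le2\dep\big(\tilde\Phi^1(V),\tilde\Phi^2(V)\big).
$$
\end{lemma}
\begin{proof}
Let $p_i$ be the density of $\Phi^i(V)$. Then $V$ has the density $p_1(\Phi^1)p_2(\Phi^2)$, and hence $\tilde\Phi^i(V)$ has a density $q_i$. Put
$$
r_i=\left(\frac{q_i(\tilde\Phi^i(V))}{p_i(\Phi^i(V))}\right)^{1/2},\qquad i=1,2 .
$$
By assumption, $q_1(\tilde\Phi^1)p_2(\Phi^2)$, $p_1(\Phi^1)q_2(\tilde\Phi^2)$ and $q_1(\tilde\Phi^1)q_2(\tilde\Phi^2)$ are probability densities. Thus $\e r_1^2=\e r_2^2=\e r_1^2r_2^2=1$. Since $d$ is invariant under bijections,
\begin{align*}
\dep\big(\tilde\Phi^1(V),\Phi^2(V)\big)^2&=\e(r_1-1)^2,\\
\dep\big(\tilde\Phi^1(V),\tilde\Phi^2(V)\big)^2&=\e(r_1r_2-1)^2=2-2\e r_1r_2=\e(r_1-r_2)^2 .
\end{align*}
The number $\sqrt{r_1r_2}$ lies between $r_1$ and $r_2$, and also between $1$ and $r_1r_2$. Therefore $|r_1-1|\le|r_1-r_2|+|r_1r_2-1|$, and we conclude by taking $L^2$ norms.
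\end{proof}

From now on $X=G^b$, $Y=G^{\tilde b}$ and $\delta=b-\tilde b$, so that
\begin{equation}\label{XY}
Y_t=X_t+\int_0^t\delta(U_s)\,ds .
\end{equation}
The superscripts $1$ and $2$ refer to the two groups of coordinates. The point of the next lemma is that its error term does not depend on the law of the noise.

\begin{lemma}\label{lemma:short}
Let $b$ and $\tilde b$ be Lipschitz with constant $K$, and let $Kh\le1/2$. Let $(U_t)_{t\in[0,h]}$ have a deterministic initial value, and suppose that $X^1$ and $X^2$ are independent. Then
$$
\dep(Y^1,X^2)\le2\dep(Y^1,Y^2)+48\sqrt n\,Kh .
$$
\end{lemma}
\begin{proof}
\emph{Step 1: discretisation and smoothing.} Let $m$ be a power of two, $\Delta=h/m$ and $t_k=k\Delta$. For $v=(v_1,\dots,v_m)\in(\R^n)^m$, with the convention $v_0=U_0$, define
$$
\Phi(v)_k=v_k-v_{k-1}-\Delta b(v_{k-1}),\qquad
\tilde\Phi(v)_k=v_k-v_{k-1}-\Delta\tilde b(v_{k-1}).
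$$
A map of this form shifts each $v_k$ by a function of the earlier variables. It is thus a bijection that preserves Lebesgue measure. The mixed maps $(\tilde\Phi^1,\Phi^2)$ and $(\Phi^1,\tilde\Phi^2)$ have the same form, with the drifts $(\tilde b^1,b^2)$ and $(b^1,\tilde b^2)$.

Let $W$ be a standard $n$-dimensional Brownian motion independent of $U$. Denote by $\xi_k$, $\eta_k$ and $w_k$ the increments of $X$, $Y$ and $W$ over $[t_{k-1},t_k]$. For $\eps>0$, set
$$
V=\Phi^{-1}(\xi+\eps w),\qquad \hat\eta=\tilde\Phi(V).
$$
The vectors $\xi^1+\eps w^1$ and $\xi^2+\eps w^2$ are independent and have positive densities. By Lemma \ref{lemma:finite},
\begin{equation}\label{step1}
\dep(\hat\eta^1,\xi^2+\eps w^2)\le2\dep(\hat\eta^1,\hat\eta^2).
\end{equation}

\emph{Step 2: a pathwise estimate.} By \eqref{XY},
\begin{equation}\label{rho}
\hat\eta_k=\eta_k+\eps w_k+\rho_k,\qquad\text{where }\ \rho_k=\int_{t_{k-1}}^{t_k}\big(\delta(V_{k-1})-\delta(U_s)\big)ds .
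\end{equation}
Put $W^*=\sup_{t\le h}\Vert W_t\Vert$, $E=\max_k\Vert V_k-U_{t_k}\Vert$ and
$$
o_m=\Big(\frac1h\sum_{k=1}^m\int_{t_{k-1}}^{t_k}\Vert U_s-U_{t_{k-1}}\Vert^2ds\Big)^{1/2}.
$$
Each path of $U$ is bounded and has countably many jumps, so $o_m\to0$ as $m\to\infty$. We have
$$
V_k-U_{t_k}=\eps W_{t_k}+\sum_{l=1}^k\int_{t_{l-1}}^{t_l}\big(b(V_{l-1})-b(U_s)\big)ds .
$$
Hence $E\le\eps W^*+Kh(E+o_m)$, which gives $E\le2\eps W^*+o_m$. Since $\delta$ is Lipschitz with constant $2K$, the Cauchy-Schwarz and Minkowski inequalities yield
\begin{equation}\label{rhobound}
\frac1\Delta\sum_{k=1}^m\Vert\rho_k\Vert^2\le4K^2h(E+o_m)^2\le16K^2h(\eps W^*+o_m)^2 .
\end{equation}

\emph{Step 3: comparison of laws.} We condition on $U$. The vectors $(w_l)_{l<k}$, $(V_l)_{l<k}$ and $(\hat\eta_l)_{l<k}$ then determine each other, and they determine $\rho_k$. By \eqref{rho}, the conditional law of $\hat\eta_k$ given $U$ and $(\hat\eta_l)_{l<k}$ is $N(\eta_k+\rho_k,\eps^2\Delta I)$. By the chain rule, the Kullback-Leibler divergence of $\law(\hat\eta\,|\,U)$ from $\law(\eta+\eps w\,|\,U)$ equals
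$$
\frac1{2\eps^2\Delta}\sum_{k=1}^m\e\big[\Vert\rho_k\Vert^2\,\big|\,U\big]\le16K^2h\Big(4nh+\frac{o_m^2}{\eps^2}\Big),
$$
where we used \eqref{rhobound} and Doob's inequality $\e(W^*)^2\le4nh$. Convexity now gives
$$
d\big(\law(\hat\eta),\law(\eta+\eps w)\big)^2\le\e\min\big\{2,\ 64nK^2h^2+16K^2h\,o_m^2/\eps^2\big\}.
$$
For fixed $\eps$, the limit of the right-hand side as $m\to\infty$ is at most $64nK^2h^2$. Sampling and adding independent noise to each group separately does not increase dependence, so $\dep(\eta^1+\eps w^1,\eta^2+\eps w^2)\le\dep(Y^1,Y^2)$. Combining this with \eqref{depstable} and \eqref{step1}, we get, for every $\eps>0$,
\begin{equation}\label{step3}
\limsup_{m\to\infty}\dep(\hat\eta^1,\xi^2+\eps w^2)\le2\dep(Y^1,Y^2)+48\sqrt n\,Kh .
\end{equation}

\emph{Step 4: passage to the limit.} Choose a sequence of pairs $(\eps,m)$ with $\eps\to0$ and $m\to\infty$ along which the bound \eqref{step3} on the upper limit remains valid. By \eqref{rhobound}, $\sum_k\Vert\rho_k\Vert\le4Kh(\eps W^*+o_m)\to0$. Hence, for every $t$ in the set $\mathbb D$ of dyadic multiples of $h$ in $[0,h]$,
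$$
\sum_{k:\,t_k\le t}\big(\hat\eta^1_k,\ \xi_k^2+\eps w_k^2\big)\longrightarrow(Y_t^1,X_t^2)\quad\text{almost surely.}
$$
A c\`adl\`ag path on $[0,h]$ is determined by its values on $\mathbb D$. The claim thus follows from the lower semicontinuity of $\dep$ on the Polish space $(\R^n)^{\mathbb D}$.
\end{proof}

\begin{lemma}\label{lemma:local}
Let $U$, $b$ and $\tilde b$ satisfy the assumptions of Theorem \ref{cross} on $[0,h]$. Let $K_R$ be a Lipschitz constant for $b$ and $\tilde b$ on the ball $\{\Vert x\Vert\le R\}$, and suppose that $K_Rh\le1/2$. Then
$$
\dep(Y^1,X^2)^2\le C_n\Big(\p\big(\sup_{t\le h}\Vert U_t\Vert>R\big)+K_R^2h^2\Big),
$$
where $C_n$ depends only on $n$.
\end{lemma}
\begin{proof}
Denote the probability on the right by $p$. Let $b_R$ and $\tilde b_R$ be the compositions of $b$ and $\tilde b$ with the nearest point projection onto the ball. They are Lipschitz with constant $K_R$. Solve \eqref{langevin} from $U_0$ with drift $b_R$ and noise $X$, and let $\bar Y$ be the residual of this solution for $\tilde b_R$. If $U$ stays in the ball, then $\bar Y=Y$. Thus \eqref{depstable} gives $\dep(\bar Y^1,\bar Y^2)\le3\sqrt{2p}$ and $\dep(Y^1,X^2)\le\dep(\bar Y^1,X^2)+3\sqrt{2p}$. By Lemma \ref{lemma:short}, $\dep(Y^1,X^2)\le9\sqrt{2p}+48\sqrt nK_Rh$.
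\end{proof}

\begin{proof}[Proof of Theorem \ref{cross}]
Let $f$ and $g$ be Borel functionals bounded by one. Fix $R\ge\Vert U_0\Vert$, and take $N$ so large that $h=\tau/N$ satisfies $K_Rh\le1/2$. The $\sigma$-field $\mathcal U_k=\sigma(U_t,\,t\le kh)$ is generated by $X|_{[0,kh]}$, and also by $Y|_{[0,kh]}$. Let $\p_k$ and $\e_k$ denote regular conditional probability and expectation given $\mathcal U_k$, and consider the martingales
$$
M_k=\e_kf(Y^1),\qquad M_k'=\e_kg(X^2),\qquad k=0,\dots,N .
$$

The independence assumptions have two consequences. First, $M_k$ is a function of $Y^1|_{[0,kh]}$ alone, and $M_k'$ is a function of $X^2|_{[0,kh]}$ alone. Second, under $\p_k$ the processes $X^1$ and $X^2$ remain independent, and so do $Y^1$ and $Y^2$. Therefore, almost surely, Lemma \ref{lemma:local} applies under $\p_k$ to the process $(U_{kh+t})_{t\le h}$. Let $D_k$ be the value of $\dep$, under $\p_k$, between the increment processes of $Y^1$ and $X^2$ on $[kh,(k+1)h]$. With $A_k=\{\sup_{t\le kh}\Vert U_t\Vert\le R\}$, the lemma gives $D_k^2\le C_n(\p_k(A_{k+1}^c)+K_R^2h^2)$. The events $A_k\setminus A_{k+1}$ are disjoint, so
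\begin{equation}\label{sumD}
\sum_{k=0}^{N-1}\e\big[\mathbf 1_{A_k}D_k^2\big]\le C_n\big(\p(A_N^c)+K_R^2\tau h\big).
\end{equation}

Under $\p_k$, the differences $M_{k+1}-M_k$ and $M'_{k+1}-M'_k$ are centred functions of these two increment processes, respectively, and they are bounded by two. By \eqref{depcov},
$$
\big|\e_k(M_{k+1}-M_k)(M'_{k+1}-M'_k)\big|\le4D_k\big(\e_k(M_{k+1}-M_k)^2\big)^{1/2}.
$$
Let $\kappa$ be the first $k$ for which $A_k$ fails, and let $\kappa=N$ if there is none. Then
$$
\e M_\kappa M'_\kappa-M_0M_0'=\sum_{k=0}^{N-1}\e\big[\mathbf 1_{A_k}(M_{k+1}-M_k)(M'_{k+1}-M'_k)\big].
$$
On $A_N$ we have $M_\kappa M'_\kappa=f(Y^1)g(X^2)$. Moreover, $\sum_k\e(M_{k+1}-M_k)^2\le1$. The Cauchy-Schwarz inequality and \eqref{sumD} now give
$$
|\mathrm{cov}(f(Y^1),g(X^2))|\le2\p(A_N^c)+4\sqrt{C_n}\,\big(\p(A_N^c)+K_R^2\tau h\big)^{1/2}.
$$
Here $\p(A_N^c)=\p(\sup_{t\le\tau}\Vert U_t\Vert>R)$. Letting first $h\to0$ and then $R\to\infty$ shows that the covariance is zero.
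\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{subsec:proofmain}
We work under the assumptions of item (1). The superscript $1$ now refers to the coordinate $j$, and the superscript $2$ to the remaining coordinates. Let $\nu=\law(Y^1)$ and $\mathcal G_t=\sigma(X^1_s,\,s\le t)$. We choose $L$ so that \eqref{onesided} holds for both drifts. In particular, the derivatives of $b^1(a,v)$ and $\tilde b^1(a,v)$ with respect to the scalar variable $a$ are at most $L$.

We first show that the two models agree when the remaining coordinates are replaced by an arbitrary feedback control.

\begin{prop}\label{prop:control}
Let $v$ be a c\`adl\`ag $(\mathcal G_t)$-adapted process in $\R^{n-1}$, and let $u^v$ solve
$$
u^v_t=U_0^1+\int_0^tb^1(u^v_s,v_s)\,ds+X_t^1 .
$$
Then the process $Y^v_t=u_t^v-U_0^1-\int_0^t\tilde b^1(u^v_s,v_s)\,ds$ has the law $\nu$.
\end{prop}
\begin{proof}
Given c\`adl\`ag paths $x$ in $\R$ and $y$ in $\R^{n-1}$ starting at zero, solve \eqref{langevin} from $U_0$ with drift $b$ and noise $(x,y)$. Let $\Psi(x,y)$ be the component $1$ of the residual of this solution for $\tilde b$. By Lemma \ref{lemma:ode}, $\Psi$ is Borel and continuous in the uniform norm, and $\Psi(x,y)|_{[0,t]}$ depends only on $(x,y)|_{[0,t]}$. Also $Y^1=\Psi(X^1,X^2)$.

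\emph{Step 1: deterministic $y$.} By assumption and Theorem \ref{cross}, each of $X^1$ and $Y^1$ is independent of $X^2$. Conditioning on $X^2$ shows that
\begin{equation}\label{invariance}
\law\big(\Psi(X^1,y)\big)=\nu
\end{equation}
for $\law(X^2)$-almost every $y$. Since $X^2$ has full support, every continuous $y$ with $y_0=0$ is a uniform limit of paths satisfying \eqref{invariance}. Hence \eqref{invariance} holds for all such $y$.

The solution used to define $\Psi(x,y)$ also solves the equation with drift $(\tilde b^1,b^2)$ and noise $(\Psi(x,y),y)$. By uniqueness for that equation, the map $x|_{[0,s]}\mapsto\Psi(x,y)|_{[0,s]}$ is injective. Thus $\Psi(X^1,y)|_{[0,s]}$ generates $\mathcal G_s$. For $s<t$, fix a version $\nu_{s,t}$ of the conditional law under $\nu$ of the path on $[0,t]$ given the path on $[0,s]$. We obtain
\begin{equation}\label{kernel}
\law\big(\Psi(X^1,y)|_{[0,t]}\,\big|\,\mathcal G_s\big)=\nu_{s,t}\big(\Psi(X^1,y)|_{[0,s]},\,\cdot\,\big)\quad\text{almost surely.}
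\end{equation}

\emph{Step 2: adapted $y$.} The identity \eqref{kernel} extends to a random continuous $y$ if $y|_{[0,t]}$ is $\mathcal G_s$-measurable and takes countably many values. Indeed, it can be applied on each of the corresponding events. Now let $y$ be any continuous adapted process with $y_0=0$, and put $s_k=k\tau/N$. Define $y^N$ by linear interpolation, where $y^N_0=0$ and $y^N_{s_{k+1}}$ is $y_{s_k}$ rounded to the lattice $N^{-1}\mathbb Z^{n-1}$. Then \eqref{kernel} holds for $y^N$ with $(s,t)=(s_k,s_{k+1})$ for every $k$. By induction on $k$, the process $\Psi(X^1,y^N)$ has the law $\nu$. As $y^N\to y$ uniformly, \eqref{invariance} holds for $y$.

\emph{Step 3: controls.} Suppose first that $v$ is continuous and $v_0=U_0^2$. The process
$$
y_t=v_t-v_0-\int_0^tb^2(u_s^v,v_s)\,ds
$$
is continuous and adapted, and $(u^v,v)$ solves \eqref{langevin} with drift $b$ and noise $(X^1,y)$. Hence $Y^v=\Psi(X^1,y)$ has the law $\nu$. For a general $v$, set $v_s=U_0^2$ for $s<0$ and $v^N_t=N\int_{t-1/N}^tv_sds$. These controls are of the kind just treated, and on each path they converge to $v$ boundedly and almost everywhere. By Gronwall's inequality,
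$$
\sup_{t\le\tau}|u_t^{v^N}-u^v_t|\le e^{L\tau}\int_0^\tau\big|b^1(u^v_s,v_s^N)-b^1(u_s^v,v_s)\big|\,ds\longrightarrow0 .
$$
Thus $Y^{v^N}\to Y^v$ uniformly, and the claim follows.
\end{proof}

The next lemma will recover the dependence of $b^{(j)}$ on $x^{(j)}$, including at places where the other coordinates have no direct influence.

\begin{lemma}\label{lemma:weights}
Let $(u_t)_{t\in[s,\tau]}$ be a real process, let $w\ge0$ be a bounded random variable, and let $\beta,\tilde\beta:\R\to(-\infty,L]$ be continuous. Set
$$
\pi_t=w\exp\int_s^t\beta(u_r)\,dr,\qquad\tilde\pi_t=w\exp\int_s^t\tilde\beta(u_r)\,dr .
$$
Suppose that $\e f(u_t)\pi_t=\e f(u_t)\tilde\pi_t$ for all $t\in(s,\tau]$ and $f\in C_c(\R)$. Then, almost surely on $\{w>0\}$, we have $\beta(u_t)=\tilde\beta(u_t)$ for all $t\in[s,\tau)$.
\end{lemma}
\begin{proof}
The processes $\pi$ and $\tilde\pi$ are bounded by a constant. The assumption is an equality of two finite measures on $\R$, so it extends to all non-negative Borel $f$. Since $|\beta|\le2L-\beta$ and $\beta(u_t)\pi_t=\pi_t'$,
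$$
\int_s^\tau|\beta(u_t)|\pi_t\,dt\le2L\int_s^\tau\pi_t\,dt+\pi_s ,
$$
which is bounded by a constant. The same holds for $\tilde\beta$ and $\tilde\pi$. Applying the assumption to $|\beta|$ and $|\tilde\beta|$, we see that $(|\beta|+|\tilde\beta|)(u_t)(\pi_t+\tilde\pi_t)$ is integrable with respect to $dt\otimes\p$. We may therefore apply it to $\beta-\tilde\beta$ as well, and obtain
\begin{equation}\label{cancel}
\e\int_s^t(\beta-\tilde\beta)(u_r)(\pi_r-\tilde\pi_r)\,dr=0,\qquad t\in[s,\tau].
\end{equation}
The process $\Lambda_t=(\sqrt{\pi_t}-\sqrt{\tilde\pi_t})^2$ vanishes at $t=s$, is absolutely continuous, and satisfies
$$
\Lambda_t'=\tfrac12(\beta+\tilde\beta)(u_t)\Lambda_t+\tfrac12(\beta-\tilde\beta)(u_t)(\pi_t-\tilde\pi_t).
$$
By \eqref{cancel}, $\e\Lambda_t\le L\int_s^t\e\Lambda_rdr$. Hence $\Lambda\equiv0$ almost surely. On $\{w>0\}$ this means that $\int_s^t(\beta-\tilde\beta)(u_r)dr=0$ for all $t$, and we conclude by taking right derivatives.
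\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\textbf{Item (1).} Fix $\bar v\in\R^{n-1}$ and a coordinate vector $e$ of $\R^{n-1}$. Write
$$
\beta(a)=\partial_ab^1(a,\bar v),\qquad\alpha(a)=\langle\nabla_vb^1(a,\bar v),e\rangle,
$$
and define $\tilde\beta$ and $\tilde\alpha$ from $\tilde b$ in the same way. For $\chi\in C[0,\tau]$, $\psi\in C_c^1(\R)$ and $|\eps|\le1$, consider the scalar drifts
$$
c_\eps(t,a)=b^1\big(a,\bar v+\eps\chi(t)\psi(a)e\big),\qquad
\tilde c_\eps(t,a)=\tilde b^1\big(a,\bar v+\eps\chi(t)\psi(a)e\big).
$$
Since $\psi$ has compact support, their derivatives in $a$ are bounded from above and their derivatives in $\eps$ are bounded, uniformly in $(\eps,t,a)$. Starting from $U_0^1$, let $u^\eps$ and $\tilde u^\eps$ solve
$$
du^\eps_t=c_\eps(t,u^\eps_t)\,dt+dX^1_t,\qquad
d\tilde u_t^\eps=\tilde c_\eps(t,\tilde u^\eps_t)\,dt+dY^{\bar v}_t,
$$
where $Y^{\bar v}$ corresponds to the constant control $\bar v$ in Proposition \ref{prop:control}. For $\eps=0$ the two solutions coincide path by path. We denote this process by $u$. It does not depend on $\chi$ or $\psi$, and it has full support by Lemma \ref{lemma:ode}.

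For general $\eps$, apply Proposition \ref{prop:control} to the control $v_t=\bar v+\eps\chi(t)\psi(u^\eps_t)e$. It shows that $u^\eps$ solves the equation with drift $\tilde c_\eps$ and a noise of law $\nu$. So does $\tilde u^\eps$. Therefore
\begin{equation}\label{samelaw}
\law(u^\eps)=\law(\tilde u^\eps),\qquad|\eps|\le1 .
\end{equation}

We differentiate this identity at $\eps=0$. The quotient $z=(u^\eps-u)/\eps$ starts at zero and solves the linear equation
$$
z_t'=z_t\int_0^1\partial_ac_\eps\big(t,u_t+\lambda(u_t^\eps-u_t)\big)d\lambda+\frac{c_\eps(t,u_t)-c_0(t,u_t)}{\eps}.
$$
It is thus bounded by a deterministic constant, and as $\eps\to0$ it converges on each path to
$$
\int_0^t\chi(s)\psi(u_s)\alpha(u_s)J_{s,t}\,ds,\qquad\text{where }\ J_{s,t}=\exp\int_s^t\beta(u_r)\,dr .
$$
The same holds for $\tilde u^\eps$, with $\tilde\alpha$ and $\tilde J_{s,t}=\exp\int_s^t\tilde\beta(u_r)dr$. Let $f\in C_c(\R)$, and let $F$ be a primitive of $f$. By \eqref{samelaw}, $\e F(u_t^\eps)=\e F(\tilde u^\eps_t)$, and dominated convergence gives
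$$
\int_0^t\chi(s)\,\e\Big[f(u_t)\psi(u_s)\big(\alpha(u_s)J_{s,t}-\tilde\alpha(u_s)\tilde J_{s,t}\big)\Big]ds=0 .
$$
The expectation is bounded and right-continuous in $s$, and $\chi$ is arbitrary. Hence
\begin{equation}\label{response}
\e\big[f(u_t)\psi(u_s)\alpha(u_s)J_{s,t}\big]=\e\big[f(u_t)\psi(u_s)\tilde\alpha(u_s)\tilde J_{s,t}\big],\qquad0\le s<t\le\tau .
\end{equation}

Take $s=\tau/3$ and let $t\downarrow s$. We get $\e[(f\psi(\alpha-\tilde\alpha))(u_s)]=0$ for all $f$ and $\psi$. Since $u_s$ charges every open interval, $\alpha=\tilde\alpha$. As $\bar v$ and $e$ were arbitrary, $\delta^1(a,v)$ does not depend on $v$. This is the first assertion.

Suppose now that $j$ is driven under $b$. Choose $\bar v$ and $e$ such that $\alpha\not\equiv0$, and then $\psi$ such that $\psi\alpha\ge0$ and $\psi\alpha\not\equiv0$. By \eqref{response}, Lemma \ref{lemma:weights} applies with $s=\tau/3$ and $w=(\psi\alpha)(u_s)$. Thus $\beta(u_{2s})=\tilde\beta(u_{2s})$ almost surely on $\{(\psi\alpha)(u_s)>0\}$. The pair $(u_s,u_{2s})$ charges every non-empty open subset of $\R^2$, and so $\beta=\tilde\beta$ on all of $\R$. Hence $\delta^1$ does not depend on $a$ either.

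\textbf{Item (2).} If both residuals have independent components, then item (1) applies to every $j$ and gives $b\sim\tilde b$. Conversely, let $b\sim\tilde b$. It suffices to show that each $Y^{(j)}$ is a function of $X^{(j)}$. If $\delta^{(j)}$ is constant, this is clear from \eqref{XY}. Otherwise $b^{(j)}$ and $\delta^{(j)}$ depend only on $x^{(j)}$. Then $U^{(j)}$ solves a scalar equation with noise $X^{(j)}$, and \eqref{XY} again gives the claim.
\end{proof}

\subsection{Proofs of Corollary \ref{stationary} and Theorem \ref{consistency}}
\begin{proof}[Proof of Corollary \ref{stationary}]
If $G^b$ has independent components, then the components of $(G_t^b)_{t\ge0}$ are conditionally independent given $(G^b_t)_{t\le0}$. By non-anticipation, they are also conditionally independent given $\mathcal F_0$. The same holds for $\tilde b$. Thus, almost surely, Theorem \ref{main} applies on $[0,1]$ under the conditional law given $\mathcal F_0$, and $b\sim\tilde b$.

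Next let $b\in\mathcal B_c$. For $s<0$, let $V^s$ solve \eqref{langevin} on $[s,0]$ with noise $G^b$ and $V_s^s=0$. The difference $U-V^s$ is absolutely continuous. Differentiating $\langle S(U_t-V^s_t),U_t-V^s_t\rangle$ and using \eqref{contractive}, we find $C,\lambda>0$ such that
$$
\Vert U_t-V^s_t\Vert\le Ce^{-\lambda(t-s)}\Vert U_s\Vert,\qquad s\le t\le0 .
$$
By stationarity, the right-hand side tends to zero in probability as $s\to-\infty$. Hence $\mathcal F_0=\sigma(G^b_t,\,t\le0)$ up to null sets, and $b$ is non-anticipating.
\end{proof}

\begin{proof}[Proof of Theorem \ref{consistency}]
Fix $m$, and let $e(c,t)$ stand for one of the $e_{m,j}(c,t)$ or for their product. It is a bounded functional of the shifted process $U_{t+\cdot}$, and for every $R$
\begin{equation}\label{equi}
|e(c,t)-e(c',t)|\le C_m\sup_{\Vert x\Vert\le R}\Vert c(x)-c'(x)\Vert+2\cdot\mathbf 1\Big\{\sup_{r\in[t,t+\ell_m]}\Vert U_r\Vert>R\Big\}.
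\end{equation}
Apply the ergodic theorem to $e(c,\cdot)$ for $c$ in a countable dense subset of $\mathcal K$, and to the indicators in \eqref{equi} for integer $R$. The means of the indicators tend to zero as $R\to\infty$. For each $R$, compactness provides arbitrarily fine finite nets of $\mathcal K$ for the supremum in \eqref{equi}. It follows that, almost surely, the time averages of $e(c,\cdot)$ converge to $\e\, e(c,0)$ uniformly on $\mathcal K$, and that this limit is continuous in $c$. The $m$th term of $\hat\Gamma_T$ is at most $2^{1-m}$. Therefore, almost surely, $\hat\Gamma_T$ converges uniformly on $\mathcal K$ to the continuous function
$$
\Gamma(c)=\sum_{m\ge1}2^{-m}\Big|\e\prod_{j=1}^ne_{m,j}(c,0)-\prod_{j=1}^n\e\, e_{m,j}(c,0)\Big| .
$$
Now $\Gamma(c)=0$ if and only if the components of $(G^c_t)_{t\ge0}$ are independent. By stationarity of the increments, this is equivalent to their independence on $\R$. In particular $\Gamma(b)=0$, and hence $\Gamma(c)=0$ at every accumulation point $c$ of the minimisers. Corollary \ref{stationary} gives $c\sim b$. Under the additional assumptions this forces $c=b$, and the convergence follows from compactness.
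\end{proof}

\subsection{Proofs related to Gaussian noise}
We work under the assumptions of Theorem \ref{clt}. Let $D=\mathrm{diag}(f_1,\dots,f_n)$, and let $\zeta$ be the Gaussian spectral measure of the noise, with density $D$. Then
$$
G_t=\int_\R\frac{e^{i\omega t}-1}{i\omega}\,\zeta(d\omega),\qquad U_t=\int_\R e^{i\omega t}(i\omega+\Theta)^{-1}\zeta(d\omega).
$$
The two halves of $Z$ are obtained from $U$ by the filters $(e^{i\omega}-1)^2$ and $(e^{i\omega}-1)^2/(i\omega)$. Hence the spectral density of $Z$ has norm at most $C|e^{i\omega}-1|^4\omega^{-2}\Vert D(\omega)\Vert$, which is bounded by \eqref{spectral}. It is also integrable, so $\gamma(s)=\e Z_sZ_0^\top$ belongs to $L^2(\R)$.

Let $\mathcal H$ denote the space $L^2([0,\infty),e^{-s}ds)$ of matrix-valued functions of the appropriate size. Define
$$
r(A)=\off\big([\,I\ \ A\,]\,\gamma(\cdot)\,[\,I\ \ A\,]^\top\big)\in\mathcal H,
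$$
and define $\hat r_T(A)$ in the same way from $\hat\gamma_T$. Both are quadratic polynomials in $A$, and $\hat\Theta_T$ minimises $\Vert\hat r_T\Vert_{\mathcal H}$ over $\mathcal M$.

\begin{lemma}\label{lemma:rank}
The only zero of $r$ in $\mathcal M$ is $\Theta$, and the derivative $\dot r$ of $r$ at $\Theta$ is injective.
\end{lemma}
\begin{proof}
The residual for the drift $-Ax$ has the spectral density $MDM^*$, where
$$
M=(i\omega+A)(i\omega+\Theta)^{-1}=I+(A-\Theta)(i\omega+\Theta)^{-1}.
$$
The function $r(A)$ is the Fourier transform of $|e^{i\omega}-1|^4\omega^{-2}\off(MDM^*)$, and its values at negative lags are obtained by transposition. Thus $r(A)=0$ if and only if $MDM^*$ is diagonal almost everywhere. By Gaussianity, this means that the residual has independent components. Every coordinate is driven, so by Corollary \ref{stationary} this holds only for $A=\Theta$.

Suppose that $\dot rE=0$, and put $K(z)=E(z+\Theta)^{-1}$. By the same Fourier argument, $KD+DK^*$ is diagonal at $z=i\omega$ for almost every $\omega$. For $j\ne k$, this gives $K_{jk}f_k+f_j\overline{K_{kj}}=0$, and hence
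\begin{equation}\label{real}
K_{jk}(i\omega)K_{kj}(i\omega)=-|K_{kj}(i\omega)|^2f_j(\omega)/f_k(\omega).
\end{equation}
The rational function $K_{jk}K_{kj}$ is therefore real on the imaginary axis. It has no poles in the closed right half-plane and vanishes at infinity. By the maximum principle its imaginary part vanishes in that half-plane, so the function is constant and thus zero. Now \eqref{real} shows that $K(z)$ is diagonal. From $E=K(z)(z+\Theta)$ we get $E_{jk}=K_{jj}(z)\Theta_{jk}$ for $k\ne j$. Choosing $k$ with $\Theta_{jk}\ne0$, we see that $K_{jj}$ is constant and thus zero. Hence $E=0$.
\end{proof}

\begin{lemma}\label{lemma:gamma}
We have $\e\Vert\hat\gamma_T-\gamma\Vert_{\mathcal H}^2=\mathcal O(1/T)$. For every $a\in\mathcal H$, the variable $\sqrt T\langle a,\hat\gamma_T-\gamma\rangle_{\mathcal H}$ converges in law to a centred Gaussian variable.
\end{lemma}
\begin{proof}
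Since $\e\hat\gamma_T(s)=(1-(s+2)/T)^+\gamma(s)$, the bias is $\mathcal O(1/T)$ in $\mathcal H$. By Isserlis' formula, the Cauchy-Schwarz inequality and dominated convergence, $T\,\mathrm{cov}(\hat\gamma_{T,jk}(s),\hat\gamma_{T,pq}(s'))$ is bounded by $2\Vert\gamma\Vert_{L^2(\R)}^2$ in absolute value and converges to
\begin{equation}\label{covlimit}
\int_\R\big(\gamma_{jp}(x+s-s')\gamma_{kq}(x)+\gamma_{jq}(x+s)\gamma_{kp}(x-s')\big)dx .
\end{equation}
This proves the first claim, and it shows that the variance of $\sqrt T\langle a,\hat\gamma_T\rangle_{\mathcal H}$ converges. With the kernel $\phi(s)=a(s)e^{-s}\mathbf 1_{s\ge0}$, which lies in $L^1\cap L^2$, we have
$$
\sqrt T\langle a,\hat\gamma_T\rangle_{\mathcal H}=\frac1{\sqrt T}\int_0^{T-2}\!\!\int_0^{T-2}Z_x^\top\phi(x-t)Z_t\,dx\,dt .
$$
Convolution with $\phi$ is a bounded operator on $L^2(\R)$. So is the covariance operator of $Z$, because its spectral density is bounded. After centring, this Gaussian quadratic form therefore has the law of $\sum_l\lambda_{T,l}(N_l^2-1)$, where the $N_l$ are independent standard normal variables and $\sup_l|\lambda_{T,l}|=\mathcal O(T^{-1/2})$. As $\sum_l\lambda_{T,l}^2$ converges when $T\to\infty$, Lyapunov's central limit theorem gives the second claim.
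\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}]
By Lemma \ref{lemma:rank} and compactness, $\Vert r(A)\Vert_{\mathcal H}\ge c\Vert A-\Theta\Vert$ on $\mathcal M$ for some $c>0$. By Lemma \ref{lemma:gamma}, the coefficients of the polynomial $\hat r_T-r$ are $\mathcal O_\p(T^{-1/2})$ in $\mathcal H$. The minimising property of $\hat\Theta_T$ thus gives
$$
c\Vert\hat\Theta_T-\Theta\Vert\le\Vert r(\hat\Theta_T)\Vert_{\mathcal H}\le2\sup_{A\in\mathcal M}\Vert\hat r_T(A)-r(A)\Vert_{\mathcal H}=\mathcal O_\p(T^{-1/2}).
$$
With probability tending to one, $\hat\Theta_T$ is an interior point of $\mathcal M$. Then $\hat r_T(\hat\Theta_T)$ is orthogonal to the range of the derivative of $\hat r_T$ at $\hat\Theta_T$. This derivative equals $\dot r+\mathcal O_\p(T^{-1/2})$, and
$$
\hat r_T(\hat\Theta_T)=\hat r_T(\Theta)+\dot r(\hat\Theta_T-\Theta)+\mathcal O_\p(T^{-1}).
$$
Since $\dot r^*\dot r$ is invertible and $r(\Theta)=0$, we obtain
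\begin{equation}\label{expansion}
\sqrt T(\hat\Theta_T-\Theta)=-(\dot r^*\dot r)^{-1}\dot r^*\off\Big([\,I\ \ \Theta\,]\,\sqrt T(\hat\gamma_T-\gamma)\,[\,I\ \ \Theta\,]^\top\Big)+\mathcal O_\p(T^{-1/2}).
\end{equation}
Every linear combination of the entries of the main term is a continuous linear functional of $\sqrt T(\hat\gamma_T-\gamma)\in\mathcal H$. Lemma \ref{lemma:gamma} and the Cram\'er-Wold device complete the proof.
\end{proof}

\end{document}
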